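# How Many Pairs Must Be Compared? Sparsifying the Comparison Graph in the BTL Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the learning of item qualities $w_1,\dots,w_n\in[1,b]$ from Bradley-Terry-Luce comparisons along the edges of a graph. The local minimax rate for this problem depends on both the graph and the unknown $w$. We ask whether the same number of comparisons can be moved onto a sparse subgraph, chosen in advance, without worsening the rate at any $w$.

We find a threshold at $b\asymp\log^2 n$. When $b=o(\log^2 n)$, every graph can be thinned to $n^{1+o(1)}$ edges while losing a factor of at most $1+o(1)$. With $n^{1+\alpha}$ edges, for small fixed $\alpha$ and $b=n^{o(1)}$, the worst-case loss is $\Theta(1+b/\log^2 n)$. With linearly many edges it is $\Theta(b)$. On the complete graph, order $b^3$ opponents per item are necessary and sufficient for a constant loss.

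## 1. Introduction

In the Bradley-Terry-Luce (BTL) model, item $i$ beats item $j$ with probability $w_i/(w_i+w_j)$. A connected graph $G=(\{1,\dots,n\},E)$ lists the pairs that can be compared, and each of them is usually assumed to be compared $k$ times. However, arranging a new pair often costs far more than repeating an old one: two teams must travel, or a new head-to-head trial must be set up. One would then prefer to spend the same $k|E|$ comparisons on fewer pairs.

The difficulty is that the value of a pair depends on the quantity being learned. A comparison between similar items carries up to order $b$ times more information than a lopsided one, and the pairs must be selected before we know which are which. This paper determines what that ignorance costs.

### 1.1. Previous work

The role of electrical resistance in this problem was identified in (Hendrickx *et al.*, 2019). The local minimax rate for the error $\sin^2(\hat W,w)$ was then found, for large $k$, in (Hendrickx *et al.*, 2020), which is our starting point.

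We state this rate allowing for unequal repetitions. A *schedule* is a vector $x\in\mathbb R_+^E$ with $\sum_E x_{ij}\le |E|$, meaning that the pair $(i,j)$ is compared about $kx_{ij}$ times. Its *size* is its number of nonzero entries. The original experiment is $x=\mathbf 1$. Set

$$c_{ij}=\frac{w_iw_j}{(w_i+w_j)^2}\in\Big[\frac1{4b},\frac14\Big],\qquad \mu_i=\frac{w_i^2}{\|w\|_2^2}.$$

Let $L(x,w)$ be the Laplacian with conductances $x_{ij}c_{ij}$, and let $R_{st}(x,w)$ be its effective resistances. The Fisher information for $\log w$ is $kL(x,w)$, and the rate is $\Phi(x,w)/k$, where¹

$$\Phi(x,w)=\frac{\operatorname{Tr}\big[(\operatorname{diag}(w)^{-1}L(x,w)\operatorname{diag}(w)^{-1})^\dagger\big]}{\|w\|_2^2}=\sum_{s<t}\mu_s\mu_tR_{st}(x,w).$$

We set $\Phi=\infty$ if the edges used by $x$ do not connect the items.

More recent analyses on general graphs, such as (Chen, 2023; Han *et al.*, 2026; Yang & Ma, 2026), bound the error for a given design. The choice of design was studied in (Osting *et al.*, 2014; Shah *et al.*, 2016) through a Laplacian that does not involve $w$, which leaves factors of $b$ undetermined. Optimal designs that account for $w$ are known for three items (Graßhoff & Schwabe, 2008), and for four items or $n-1$ pairs (Kahle *et al.*, 2021).

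The closest general tool is spectral sparsification (Spielman & Srivastava, 2011); see also (Dinitz *et al.*, 2015) on preserving resistances. These results concern one known set of conductances. In particular, (Batson *et al.*, 2012) provides $x^0\ge0$ with at most $36n$ nonzero entries such that

$$\sum_E(u_i-u_j)^2\le\sum_E x^0_{ij}(u_i-u_j)^2\le2\sum_E(u_i-u_j)^2\quad\text{for all }u\in\mathbb R^n. \tag{1}$$

Taking traces shows that $x^0/2$ is a schedule, and it satisfies $\Phi(x^0/2,w)\le 2b\,\Phi(\mathbf 1,w)$. We know of no earlier result that improves on this factor of order $b$ for general graphs.

¹ The theorems of (Hendrickx *et al.*, 2020) are stated with the Laplacian having weights $(w_i+w_j)^{-2}$. It has the same off-diagonal entries as the matrix above, but generally a different diagonal. We use the matrix that their proofs analyze.

### 1.2. Our contribution

We measure the loss from keeping only $dn$ pairs by

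$$\Lambda(G,d,b)=\inf_{x\text{ of size}\,\le\, dn}\ \sup_{w\in[1,b]^n}\frac{\Phi(x,w)}{\Phi(\mathbf 1,w)},$$

and write $\Lambda_n(d,b)$ for its maximum over connected simple graphs on $n\ge2$ nodes.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that, whenever $d\ge(2b)^{C_\varepsilon}$,*

$$\Lambda_n(d,b)\le1+\varepsilon+C_\varepsilon\,\frac{b\log^2n}{\log^4d}.$$

**Theorem 2.** *There is an absolute constant $C$ such that the following hold for all $b\ge1$ and $d\ge2$.*

*(a) If $n\ge Cbd^{15}$, then $\Lambda_n(d,b)=\Omega(b/\log^2d)$.*

*(b) If $n\ge b\exp(Cd^4)$, then $\Lambda_n(d,b)=\Omega(b)$.*

The lower bounds allow the schedule to redistribute its comparisons arbitrarily. We also have $\Lambda_n\ge1$: by convexity and symmetry, the uniform schedule is optimal on the complete graph at $w=\mathbf 1$. Three consequences follow.

First, for fixed $0<\alpha<1/15$ and $b=n^{o(1)}$,

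$$\Lambda_n(n^\alpha,b)=\Theta\Big(1+\frac b{\log^2n}\Big),$$

with constants depending only on $\alpha$.

Second, $n^{1+o(1)}$ pairs give a bounded loss on all graphs **if and only if** $b=o(\log^2n)$. In that case the loss can be made $1+o(1)$. For necessity, apply Theorem 2(a) with $b$ of order $\log^2n$ and use that $\Lambda_n$ is nondecreasing in $b$.

Third, for a linear number of pairs, the factor $b$ given by spectral sparsification is optimal.

Our last result concerns the round robin, which behaves quite differently from the worst case.

**Theorem 3.** *For every integer $d\ge2$, every $b\ge1$, and $n$ large enough as a function of $b$ and $d$,*

$$\Lambda(K_n,d,b)=\Theta\big(1+b/d^{1/3}\big),$$

*with absolute constants. The upper bound is attained by a random regular graph.*

### 1.3. Remainder of this paper

Section 2 describes the construction informally, and Section 3 discusses what remains open. The proofs follow the references.

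## 2. Our approach

This section gives intuition only.

One cannot hope to approximate the matrix $L(\mathbf 1,w)$ for every $w$. Take a typical item in a sparse schedule on $K_n$. Give its few opponents weight $1$ and all other items weight $b$. Its conductance falls by a factor of order $b$ in the schedule, but hardly changes in $K_n$. So for some $w$ there will be badly served items, and what matters is how much of the electrical energy they can carry.

They can carry a constant fraction of it. In a branching network, the weights can steer most of the current down any chosen branch, losing only about a $1/\sqrt b$ fraction at each fork. After order $\sqrt b$ forks, the current reaches any one of $e^{\Omega(\sqrt b)}$ small targets, and a sparse schedule cannot protect them all. This is the mechanism behind Theorem 2(a). It is a discrete version of field concentration in composite materials (Meyers, 1963; Milton, 1986).

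Theorem 1 rests on a converse, Lemma 4 below. The lemma provides one distribution $p$ on edges that serves all potentials at once. Any potential can be adjusted at a few nodes so that, up to a small error, its gradient nowhere increases and has no spikes relative to $p$. Sampling from $p$ then preserves the adjusted energy.

**Construction 1.**

1. Take $p$ from Lemma 4 and set $q_{ij}=(p_{ij}+1/|E|)/2$.
2. Draw $M=\lfloor dn/2\rfloor$ independent edges from $q$. Let $x'_{ij}$ be the number of draws of $(i,j)$ divided by $Mq_{ij}$.
3. Output $(x'+\varepsilon x^0)/(1+3\varepsilon)$, with $x^0$ from Eq. (1).

### 2.1. Main innovation in the proof

By minimax duality, it suffices to treat a random potential with known distribution. Its mean-square differences define a metric on the nodes. At each scale of this metric, we pull outlying values toward a local average.

Two devices each reduce the resulting error by a factor $h\asymp\log d$: a logarithmic cutoff in the size of the outlier, and an average over $h$ consecutive scales. What remains at each scale is controlled by the growth of a partition function, and these growths telescope to $O(\log n)$. The gradient error is therefore $O(\log n/h^2)$. Squaring it and paying the conductance ratio $b$ gives Theorem 1.

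Logarithmic cutoffs are familiar from commutator estimates (Rochberg & Weiss, 1983), and telescoping volume growth from tree embeddings (Fakcharoenphol *et al.*, 2004). To our knowledge, their combination in Lemma 4 is new.

## 3. Conclusions

We have determined, up to constants, the worst-case cost of thinning a comparison graph to $O(n)$ or $n^{1+\alpha}$ pairs before the weights are known, as well as the cost of thinning a round robin.

Between these sizes our bounds do not match. We conjecture that for fixed $b$, a constant loss is achievable with $n\operatorname{polylog}(n)$ pairs, whereas Theorem 1 gives $n\exp(O(\sqrt{\log n}))$. Also, $p$ comes from a minimax argument, and we do not know how to compute it in polynomial time.

## Proof of Theorem 1

We first remove spikes from potentials, then show that sampling preserves what is left, and finally apply both facts to the potentials of the sparse network.

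### A.1. Notation

A *potential* $U$ assigns to each node a vector $U_i$ in a Euclidean space with norm $|\cdot|$. It is *normalized* if $\sum_E|U_i-U_j|^2=1$. For a row-stochastic matrix $S$, we write $(SU)_i=\sum_lS_{il}U_l$. For a random vector $X$, we write $\|X\|=(\mathbb E|X|^2)^{1/2}$. Constants in $O_\varepsilon(\cdot)$ depend only on $\varepsilon$, which we may assume is at most $1/2$.

### A.2. Removing the spikes

**Lemma 4.** *Let $h\le\log n$ be a positive integer with $\eta:=32\log n/h^2\le1$, and let $\nu$ be a probability vector on the nodes. There is a probability vector $p$ on $E$ with the following property. For every normalized $U$ there are a stochastic matrix $S$ and nonnegative vectors $y,\xi$ such that, on every edge,*

$$|(SU)_i-(SU)_j|\le\min\big\{|U_i-U_j|,\sqrt{p_{ij}y_i},\sqrt{p_{ij}y_j}\big\}+\xi_{ij}, \tag{2}$$

*and*

$$\sum_E\xi_{ij}^2\le9\eta^2,\qquad\sum_iy_i=O(ne^{10h}),\qquad\sum_i\nu_i(1-S_{ii})\le3e^{-h/2}.$$

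*Proof.* **Step 1: reduction to a random potential.** Take $\xi_{ij}$ to be the smallest nonnegative number satisfying Eq. (2). It is jointly convex in $(p,S,y)$, because $\sqrt{p_{ij}y_i}$ is jointly concave. For a large absolute constant $C_0$, define

$$J(p,U)=\min_{S,y}\Big[\frac{\sum\xi_{ij}^2}{3\eta^2}+\frac{\sum y_i}{C_0ne^{10h}}+e^{h/2}\sum\nu_i(1-S_{ii})\Big].$$

Comparison with $S=I$, $y=0$ restricts the minimum to a fixed compact set, so $J$ is continuous and convex in $p$. By the minimax theorem, it suffices to take a random normalized $U$ with finitely many values and find $p$ with $\mathbb EJ(p,U)\le3$. We use the pseudometric $\rho(i,j)=\|U_i-U_j\|$ and set $p_{ij}=\rho(i,j)^2$.

**Step 2: truncation at one scale.** Fix a nonincreasing $C^1$ function $g$ that equals $1$ on $(-\infty,0]$, equals $0$ on $[2,\infty)$, and has $|g'|\le1$. Let

$$\varphi(v)=g\Big(\frac{\log|v|}h\Big)v,\qquad F(z,m,\sigma)=m+\sigma\varphi\Big(\frac{z-m}\sigma\Big).$$

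We have $D\varphi=gI+(g'/h)\,vv^T/|v|^2$. Hence $\varphi$ is $1$-Lipschitz, and clearly $|\varphi|\le e^{2h}$. With $v=(z-m)/\sigma$, we also have $\partial_mF=I-D\varphi$ and $\partial_\sigma F=-g'v/h$. Both vanish for $|v|\le1$. Using $1+\log|v|\le|v|$ for the remaining $v$ gives

$$|\partial_mF|_{\rm op}\le|v|/h,\qquad|\partial_\sigma F|\le|v|/h. \tag{3}$$

For $r>0$, let $K_i$ be the probability vector with $K_i(l)\propto e^{-\rho(i,l)/r}$. It is not random. For a random potential $Y$, put

$$m_i=\sum_lK_i(l)Y_l,\qquad\sigma_i^2=e^{2h}r^2+\sum_lK_i(l)|Y_l-m_i|^2,\qquad(T_rY)_i=F(Y_i,m_i,\sigma_i).$$

Thus $(T_rY)_i$ lies on the segment from $Y_i$ to $m_i$, and equals $Y_i$ unless $|Y_i-m_i|>e^hr$. We will only apply $T_r$ to potentials satisfying

$$\|Y_i-Y_j\|\le2\rho(i,j)\quad\text{for all pairs }i,j. \tag{4}$$

Fix a pair $i,j$, and write $\rho=\rho(i,j)$ and $\delta=\rho/r$. For $\theta\in[0,1]$, let

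$$\rho_\theta(l)=(1-\theta)\rho(i,l)+\theta\rho(j,l),\qquad Z_\theta(r)=\sum_le^{-\rho_\theta(l)/r},\qquad H_\theta(r)=\log\frac{Z_\theta(2r)}{Z_\theta(r)}\ge0.$$

Define $K^\theta,m^\theta,\sigma^\theta$ as above, with $\rho_\theta$ in place of $\rho(i,\cdot)$. Jensen's inequality gives $\sum_lK^\theta(l)\rho_\theta(l)\le2rH_\theta(r)$. Since $\rho(i,l)\le\rho_\theta(l)+\theta\rho$, Eq. (4) yields

$$\|Y_i-m^\theta\|\le2\theta\rho+4rH_\theta(r). \tag{5}$$

*Suppose $\delta\le h$.* Each exponent $\rho_\theta(l)/r$ has $\theta$-derivative at most $\delta$ in absolute value. Differentiating the mean and the variance gives $|dm^\theta/d\theta|\le\delta\sigma^\theta$ and $|d\sigma^\theta/d\theta|\le\delta\sigma^\theta$.

We move from $F(Y_i,m_i,\sigma_i)$ to $F(Y_i,m_j,\sigma_j)$ along this path, using Eq. (3), and then replace $Y_i$ by $Y_j$. This gives

$$|(T_rY)_i-(T_rY)_j|\le\min\{|Y_i-Y_j|,\,2e^{2h}\sigma_j\}+X_r,\qquad\sigma_j\le e^\delta\sigma_i, \tag{6}$$

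where $X_r=(2\delta/h)\int_0^1|Y_i-m^\theta|\,d\theta$. By Eq. (5),

$$\|X_r\|\le\frac{4\rho}h\Big(\delta+2\int_0^1H_\theta(r)\,d\theta\Big).$$

*Suppose $\delta>h$.* Put $X_r=|Y_i-m_i|+|Y_j-m_j|$. Eq. (5) at $\theta=0$, and its counterpart for $j$, give

$$\|X_r\|\le\frac{4\rho}h\big(H_0(r)+H_1(r)\big).$$

In both cases,

$$|(T_rY)_i-(T_rY)_j|\le|Y_i-Y_j|+X_r. \tag{7}$$

Now let $r$ run through a geometric progression of ratio $2$, allowing a different $Y$ at each scale. The values $\delta\le h$ sum to at most $2h$, and the sums of $H_\theta$ telescope. We have $1\le Z_0,Z_1\le n$ at all scales, and $e^{-h}\le Z_\theta\le n$ when $\delta\le h$. Therefore

$$\frac1h\sum_r\|X_r\|\le\frac{4\rho}{h^2}\big(2h+2(h+\log n)+2\log n\big)\le\eta\rho. \tag{8}$$

**Step 3: combining the scales.** Let $r_0=\eta/n$. Divide the scales $2r_0,4r_0,\dots$ into consecutive blocks $I_1,I_2,\dots$ of $h$ scales each. Stop at the first block $I_Q$ whose scales are all at least $1$. Since $\eta\ge32/\log n$, this uses $O(\log n)$ scales. Define

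$$Y^0=U,\qquad Y^\ell=\frac1h\sum_{r\in I_\ell}T_rY^{\ell-1}.$$

By induction, Eqs. (7) and (8) give $\|Y^\ell_i-Y^\ell_j\|\le(1+\eta)\rho(i,j)$, so Eq. (4) holds throughout. Each step multiplies by a random stochastic matrix. Calling their product $S$, we have $Y^Q=SU$. Let $\sigma_{r,i}$ be the value of $\sigma_i$ used at scale $r$, and set

$$y_i=36\,e^{4h}16^h\sum_r(\sigma_{r,i}/r)^2.$$

We now check that each of the three terms of $J$ has expectation at most $1$.

*The first term.* Consider an edge with $\rho>r_0$. Since $\rho\le1$, some block lies within $[\rho,4^h\rho]$. On that block $\delta\le1$, so the quantity $2e^{2h}\sigma_{r,j}$ in Eq. (6) is at most $\sqrt{p_{ij}\min(y_i,y_j)}$. Using Eq. (6) on this block and Eq. (7) on the others gives $\xi_{ij}\le h^{-1}\sum_rX_r$. Hence $\mathbb E\xi_{ij}^2\le\eta^2p_{ij}$.

On an edge with $\rho\le r_0$, Eq. (4) gives $\mathbb E\xi_{ij}^2\le4r_0^2$. Altogether $\mathbb E\sum\xi_{ij}^2\le3\eta^2$.

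*The second term.* Splitting the sum at $\rho(i,l)=2r\log n$ shows that $\sum_lK_i(l)\rho(i,l)^2=O(r^2\log^2n)$. By Eq. (4), $\mathbb E\sigma_{r,i}^2/r^2\le e^{2h}+O(\log^2n)$. As $\log n\le h^2$, we obtain $\mathbb Ey_i\le C_0e^{10h}$.

*The third term.* By Eq. (5) at $\theta=0$ and Markov's inequality, the event $|Y_i-m_i|>e^hr$ has probability at most $4e^{-h}H_0(r)$. Also, $1-S_{ii}$ is subadditive under products of stochastic matrices. Hence

$$\mathbb E(1-S_{ii})\le\frac{4e^{-h}\log n}h\le\frac h8e^{-h}\le e^{-h/2}.\qquad\square$$

### A.3. Sampling

**Lemma 5.** *Let $b\le n$ and $8/\varepsilon^2\le M\le n^2$. Draw $x'$ from any probability vector $p$ as in Construction 1. With positive probability, $\sum x'_{ij}\le(1+\varepsilon)|E|$ and*

$$\sum_Ec_{ij}\min\{|U_i-U_j|^2,p_{ij}y_i,p_{ij}y_j\}\le(1+O(\varepsilon))\sum_Ex'_{ij}c_{ij}|U_i-U_j|^2+O_\varepsilon\Big(\frac{\log^2n}M\Big)\Big(n+\sum_iy_i\Big)$$

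*simultaneously for all $w\in[1,b]^n$, all normalized $U$, and all $y\ge0$.*

*Proof.* The sum $\sum x'_{ij}$ has mean $|E|$ and variance at most $2|E|^2/M$. So the first claim fails with probability at most $1/4$.

For the second claim, we encode $(w,y,U)$ by one label per node.

- Round $w_i$ down to a power of $1+\varepsilon$. The resulting $\hat c_{ij}$ is within a factor $1+\varepsilon$ of $c_{ij}$.
- Let $\hat y_i$ be the least power of two that is at least $\max(1,\min(2y_i,n^2))$. Then $\sum\hat y_i\le n+4\sum y_i$. Since $q_{ij}\ge\max(p_{ij}/2,n^{-2})$, we have $q_{ij}\hat y_i\ge\min(p_{ij}y_i,1)$.
- By (Johnson & Lindenstrauss, 1984), the $U_i$ can be mapped to dimension $O(\varepsilon^{-2}\log n)$ with every distance multiplied by a factor in $[1-\varepsilon,1]$. After translation, the images lie in the ball of radius $\sqrt n$. Round them to points $\hat U_i$ of a fixed $n^{-3}/2$-net of this ball.

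The labels come from a fixed set $\Sigma$ with $\log|\Sigma|=O_\varepsilon(\log^2n)$. Put

$$f_{ij}=\hat c_{ij}\min\big\{(|\hat U_i-\hat U_j|-n^{-3})_+^2,\ q_{ij}\hat y_i,\ q_{ij}\hat y_j\big\}.$$

Then $f_{ij}\le(1+\varepsilon)c_{ij}|U_i-U_j|^2$. Because $|U_i-U_j|\le1$ on edges, the left side of the lemma is at most $(1+O(\varepsilon))\sum f_{ij}+O(1/n)$. The last term is $O(n/M)$.

Consider a set $A$ of labeled nodes whose smallest value of $\hat y$ is $t$. Let $E(A)$ consist of the edges inside $A$ with $\min(\hat y_i,\hat y_j)=t$. Then $X=\sum_{E(A)}x'_{ij}f_{ij}$ is a sum of $M$ independent variables in $[0,t/M]$, with mean $\bar X=\sum_{E(A)}f_{ij}$. Chernoff's bound $\mathbb P(X<\bar X-s)\le\exp(-Ms^2/(2t\bar X))$ implies that

$$X\ge(1-\varepsilon)\bar X-\frac{t|A|\log(4n|\Sigma|)}{2\varepsilon M}$$

except with probability $(4n|\Sigma|)^{-|A|}$. There are at most $(n|\Sigma|)^a$ labeled sets of size $a$. So the inequality holds for all labeled sets with probability at least $2/3$.

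Finally, apply it to $A_t=\{i:\hat y_i\ge t\}$ for each value $t$ taken by $\hat y$. The sets $E(A_t)$ partition $E$, and $\sum_tt|A_t|\le2\sum_i\hat y_i$. Summing over $t$ proves the lemma. $\square$

### A.4. Putting the pieces together

*Proof of Theorem 1.* If $d\ge n$, use $x=\mathbf 1$. Otherwise set $h=\lfloor(\log d)/20\rfloor$. If $\eta=32\log n/h^2>1$, the claimed bound exceeds $2b$ for large $C_\varepsilon$, and $x^0/2$ suffices. So assume $\eta\le1$.

Let $R^0_{st}$ be the resistances of $G$ with unit conductances. Apply Lemma 4 with $\nu_s\propto\sum_tR^0_{st}$, and take $x'$ from Lemma 5 with $M=\lfloor dn/2\rfloor$. Then $x=x'+\varepsilon x^0$ has at most $dn$ nonzero entries, with sum at most $(1+3\varepsilon)|E|$.

Fix $w$, and write $\Phi=\Phi(x,w)$ and $\Phi_1=\Phi(\mathbf 1,w)$. Let $u^{st}$ be the voltages of a unit current from $s$ to $t$ under the conductances $x_{ij}c_{ij}$. Stack them as $U_i=(\sqrt{\mu_s\mu_t}\,u_i^{st})_{s<t}$. By Eq. (1),

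$$\sum_Ex_{ij}c_{ij}|U_i-U_j|^2=\Phi,\qquad\sum_E|U_i-U_j|^2\le4b\Phi/\varepsilon.$$

Apply Lemmas 4 and 5 to the normalized version of $U$. Squaring Eq. (2) with $(\alpha+\beta)^2\le(1+\varepsilon)\alpha^2+2\beta^2/\varepsilon$, we obtain

$$\sum_Ec_{ij}|(SU)_i-(SU)_j|^2\le B\Phi,\qquad B=1+O(\varepsilon)+O_\varepsilon\Big(b\eta^2+\frac{be^{10h}\log^2n}d\Big).$$

Here $e^{10h}\le\sqrt d$ and $\log n\le\log^2d$. So the last contribution to $B$ is at most $\varepsilon$ when $d\ge(2b)^{C_\varepsilon}$.

Next we show that $S$ nearly preserves the voltage drops. By the maximum principle, all entries of $u^{st}$ lie between $u^{st}_t$ and $u_s^{st}$, which differ by $R_{st}(x,w)$. Therefore

$$\Pi:=\sum_{s<t}\mu_s\mu_t\big((Su^{st})_s-(Su^{st})_t\big)\ge\Phi-\sum_{s<t}\mu_s\mu_tR_{st}(x,w)(2-S_{ss}-S_{tt}).$$

We have $b^{-2}\le n\mu_s\le b^2$, as well as $R_{st}(x,w)\le4bR^0_{st}/\varepsilon$ and $R_{st}(\mathbf 1,w)\ge4R^0_{st}$. By the choice of $\nu$, the subtracted sum is at most $6b^9e^{-h/2}\Phi_1/\varepsilon$. For large $C_\varepsilon$ this is at most $\varepsilon\Phi_1$.

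Dirichlet's principle says that $(u_s-u_t)^2\le R_{st}(\mathbf 1,w)\sum_Ec_{ij}(u_i-u_j)^2$ for every $u$. Applying it to each $Su^{st}$ and using Cauchy-Schwarz gives

$$\Phi-\varepsilon\Phi_1\le\Pi\le\sqrt{\Phi_1\cdot B\Phi}.$$

Hence $\Phi/\Phi_1\le B+2\varepsilon$. Dividing $x$ by $1+3\varepsilon$ makes it a schedule. Since $\eta^2=O(\log^2n/\log^4d)$, rescaling $\varepsilon$ completes the proof. $\square$

## Proof of Theorem 2

We use only two weights, calling a node *heavy* if $w_i=b$ and *light* if $w_i=1$. An edge between heavy nodes has $c_{ij}=1/4$. An edge between a heavy and a light node has $c_{ij}\le1/b$. An edge is *used* if $x_{ij}>0$.

### B.1. Reduction to two terminals

**Lemma 6.** *Let $\Gamma$ be a connected simple graph with $m\ge3$ nodes, $m'$ edges, and terminals $s,t$. Suppose that for every $x\ge0$ with at most $8dm$ used edges and sum at most $8m'$, there is a heavy/light assignment $w$ such that:*

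- *both terminals, and at least $m/4$ nodes in all, are heavy;*
- *$R_{st}(x,w)\ge R_+$ and $R_{st}(\mathbf 1,w)\le R_-$.*

*Then $\Lambda_n(d,b)=\Omega(R_+/R_-)$ for all $n\ge2bm^3$.*

*Proof.* Join $N=\lfloor(n-1)/(m-1)\rfloor\ge bm^2$ copies of $\Gamma$ in series. Attach the remaining nodes, of which there are fewer than $m$, as leaves to the first terminal. This graph has at most $2Nm$ nodes and $2Nm'$ edges.

Given a schedule of size at most $dn$, Markov's inequality shows that at least $N/2$ copies satisfy both restrictions on $x$. Give these copies their assignments, and make all other nodes heavy.

Divide these copies, in order, into three nearly equal parts. Every heavy node has $\mu_i\ge1/n$, so the first and last parts each have $\mu$-mass $\Omega(1)$. By the series law, the resistance between a node of the first part and a node of the last is $\Omega(NR_+)$. Thus $\Phi(x,w)=\Omega(NR_+)$.

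Under the schedule $\mathbf 1$, every copy has terminal resistance at most $R_-$. For the all-heavy copies this follows from Rayleigh monotonicity. Hence all resistances are at most $NR_-+8bm$. Since a terminal has degree less than $m$, we have $R_-\ge4/m$, and so $\Phi(\mathbf 1,w)\le3NR_-$. $\square$

In both constructions below, a *cable* is a sequence of groups of nodes. Consecutive groups are joined by a complete bipartite graph, which we call a *link*.

### B.2. Proof of part (a)

**The graph.** Let $a=2^h$ be the least power of two with $a\ge144d$. Take a complete $16$-ary tree of height $h$, whose $a^4$ leaves have height $0$. Replace each tree node of height $\ell$ by a cable of $4^\ell$ groups, each of size $2^\ell a$. Link the last group of every cable to the first group of each child cable. Counting this incoming link, a non-root cable of height $\ell$ has $4^\ell$ links.

Join $s$ to all $a^2$ nodes in the first group of the root cable. Add $a^2$ *exit* nodes, all joined to $t$, and divide them into $a$ blocks of size $a$. In every leaf group, join the $i$th node to all nodes of the $i$th block. Call these $a^2$ edges the *outlets* of that leaf.

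Height $\ell$ contributes $a^5/2^\ell$ nodes and $O(a^6)$ edges. Hence $m\le3a^5$ and $m'=O(ha^6)$.

**The choice of a leaf.** For a leaf $z$, the *spine* consists of the cables from the root to $z$. A *side cable* is a child of a spine cable that is not itself on the spine. Define $u^z$ to be $1$ on $s$ and on the spine. Let it drop by $4^{-\ell}$ across each link of a side cable of height $\ell$, and let it be $0$ everywhere else.

Choose $z$ uniformly at random. A given non-root cable of height $\ell$ is a side cable with probability $15\cdot16^\ell/a^4$. A given outlet belongs to $z$ with probability $1/a^4$. So $\mathbb E(u^z_i-u^z_j)^2\le15/a^4$ on every edge.

Now let $x$ be as in Lemma 6. The expected number of used outlets of $z$ is at most $24da$. By Markov's inequality, some $z$ has at most $72da\le a^2/2$ used outlets and satisfies

$$\sum x_{ij}(u_i^z-u_j^z)^2=O(m'/a^4)=O(ha^2).$$

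**The weights.** Make the groups of each side cable alternately light and heavy, starting with light. Make the exit endpoint of each used outlet of $z$ light. All other nodes are heavy, and they include $a^5-15a\ge m/4$ nodes in leaf groups.

Every used edge on which $u^z$ varies joins a heavy node to a light one. Dirichlet's principle therefore allows $R_+=\Omega(b/(ha^2))$.

In the full graph, send a unit flow from $s$ down the spine, and then equally through the heavy exit nodes to $t$. There are at least $a^2/2$ such nodes, so each node of the leaf group must receive at most $2/a$. It draws this amount equally from the $2a$ nodes of the preceding group. All earlier links carry the flow uniformly.

This flow meets only heavy nodes. Each link at height $\ell$ contributes energy $O(4^{-\ell}a^{-2})$, and the edges at $s$ and at the exit nodes contribute $O(a^{-2})$. Thomson's principle allows $R_-=O(h/a^2)$.

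Thus $R_+/R_-=\Omega(b/h^2)=\Omega(b/\log^2d)$. As $m^3=O(d^{15})$, Lemma 6 completes the proof. $\square$

### B.3. Proof of part (b)

**The graph.** Let $a=\lceil480d\rceil$ and $J=a^4$. Start from the hypercube $\{0,1\}^J$. Connect each cube node $z$ to $s$ and to $t$ by two private cables. Each cable has $a^2$ groups, of sizes $a^2,a,\dots,a,a^2$. Its first group is completely joined to the terminal and its last group to $z$.

Then $m\le5a^32^J$ and $m'=O(J2^J)$. An all-heavy cable, including its two end connections, consists of $a^2+1$ links with at least $a^2$ edges each. Its resistance is therefore at most $8$.

**The choice of a coordinate.** For a coordinate $l$, define $u^l(s)=1$, $u^l(t)=0$ and $u^l(z)=z_l$. Call a cable *on* if these values agree at its two ends, and extend $u^l$ to it as a constant. On every other cable, let $u^l$ change in $a^2$ equal steps from the terminal to the last group.

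For uniformly random $l$, we have $\mathbb E(u_i^l-u_j^l)^2\le1/J$ on every edge. Given $x$ as in Lemma 6, Markov's inequality provides an $l$ with $\sum x_{ij}(u^l_i-u_j^l)^2=O(2^J)$ and with at most $24dm/J\le2^{J-2}$ used cube edges in direction $l$.

**The weights.** For each of these used edges, make its endpoint with $z_l=0$ light. On cables that are not on, alternate light and heavy groups, starting with light next to the terminal. All other nodes are heavy. Half of the cables are on, and they contain at least $m/4$ nodes.

As before, Dirichlet's principle allows $R_+=\Omega(b2^{-J})$.

At least $2^{J-2}$ edges in direction $l$ are unused. Each of them, together with two on cables, gives an all-heavy connection from $s$ to $t$ of resistance at most $20$. These connections are disjoint apart from the terminals, so we may take $R_-=80\cdot2^{-J}$. Since $m=\exp(O(d^4))$, Lemma 6 completes the proof. $\square$

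## Proof of Theorem 3

Write $\kappa=d^{-1/3}$ and $c(\alpha,\beta)=\alpha\beta/(\alpha+\beta)^2$, and let $\langle\cdot\rangle$ denote the average over items. Take $n\ge2b^2$, so that $\mu_i\le1/2$. The resistance from $i$ to any other node is at least the reciprocal of the total conductance at $i$. Hence

$$\Phi(x,w)\ge\frac14\sum_i\frac{\mu_i}{\sum_jx_{ij}c_{ij}}. \tag{9}$$

### C.1. The lower bound

The loss is at least $1$, so we may assume $\kappa b\ge1$. In a schedule of size at most $dn$, at least $n/2$ items have at most $8d$ opponents and satisfy $\sum_jx_{ij}\le4n$. Among these, greedily choose a set $A$ of $\lfloor n/(32d)\rfloor$ items, no two of which are opponents.

Give $A$ weight $b$, and give its at most $n/4$ opponents weight $1$. Give weight $\kappa b$ to the remaining items, of which there are at least $n/2$. Eq. (9), restricted to $A$, yields $\|w\|_2^2\,\Phi(x,w)=\Omega(\kappa^3b^3)$.

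In $K_n$, the two-step paths through items of weight $\kappa b$ show that

$$nR_{ij}(\mathbf 1,w)=O\big(1/c(w_i,\kappa b)+1/c(w_j,\kappa b)\big).$$

Summing over the three classes of items gives

$$\|w\|_2^2\,\Phi(\mathbf 1,w)=O(\kappa^3b^2/\kappa+\kappa b+\kappa^2b^2)=O(\kappa^2b^2).$$

The ratio of the two rates is $\Omega(\kappa b)$. $\square$

### C.2. The upper bound

By (Friedman, 2008), for fixed $d$ and $n\to\infty$, all nontrivial adjacency eigenvalues of a random $2d$-regular graph are at most $2\sqrt{2d-1}+o(1)$ in absolute value, with probability tending to one. Its random walk matrix $P$ then has nontrivial eigenvalues at most $\min(0.9,\sqrt{2/d})$ in absolute value. Put $x_{ij}=(n-1)P_{ij}$.

Define

$$D(\alpha)=\langle c(\alpha,w)\rangle,\qquad D_i'=\sum_jP_{ij}c_{ij},\qquad T=\langle w^2/D(w)\rangle.$$

Eq. (9) gives $\|w\|_2^2\,\Phi(\mathbf 1,w)\ge T/4$.

**Resistances in the schedule.** The second eigenvalue of $L(x,w)$ is $\Omega(n/b)$. So any demand vector $v$ summing to zero can be routed with energy $O(b|v|^2/n)$. Before routing a unit from $i$, we may first spread it over the neighbors of $i$ in proportions $P_{ij}c_{ij}/D_i'$. This costs energy $O(1/(nD_i'))$ and leaves a demand of squared norm at most $1/(8dD_i')$. Taking the better option at each end gives

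$$nR_{ij}(x,w)=O(g_i+g_j),\qquad g_i=\min\{b,\ (1+b/d)/D_i'\}.$$

It remains to prove that $\langle w^2g\rangle=O((1+\kappa b)T)$.

For each power of two $W$, say that item $i$ has *level* $W$ if $W\le w_i<2W$, and put $f_W(j)=c(W,w_j)$. For such an item, $c_{ij}/f_W(j)\in[1/2,2]$. Call the item *bad* if $(Pf_W)_i<D(W)/2$.

An item that is not bad has $D_i'\ge D(w_i)/8$. These items therefore contribute $O((1+b/d)T)$.

Let $\tau_Wn$ be the number of bad items of level $W$. The eigenvalue bound and Chebyshev's inequality give

$$\tau_W\le8\kappa^3\langle f_W^2\rangle/D(W)^2. \tag{10}$$

Since $g_i\le b$, it suffices to show that $\sum_W\tau_WW^2=O(\kappa T)$. We split the levels into three classes.

**Levels with $D(W)\le\kappa$.** Their items have $D(w_i)\le2\kappa$. By the definition of $T$, they contribute at most $2\kappa T$.

**Levels with $D(W)>\kappa$ and $W\le2\sqrt T$.** Since $\langle f_W^2\rangle\le D(W)$, Eq. (10) gives $\tau_W\le8\kappa^2$. The geometric sum over these levels is $O(\kappa^2T)$.

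**Levels with $D(W)>\kappa$ and $W>2\sqrt T$.** For all $\alpha$ we have $D(\alpha)\le\langle w\rangle/\alpha$, and hence $\langle w^3\rangle\le T\langle w\rangle$. It follows that

$$\langle w\mathbf 1_{w>W}\rangle\le\langle w^3\rangle/W^2\le\langle w\rangle/4.$$

Since $c(W,w_j)\ge w_j/(4W)$ when $w_j\le W$, we obtain

$$\frac{3\langle w\rangle}{16W}\le D(W)\le\frac{\langle w\rangle}W.$$

These levels therefore satisfy $W<\langle w\rangle/\kappa$, and the sum of $D(W)^{-2}$ over them is $O(\kappa^{-2})$. Finally, $W^2\langle f_W^2\rangle\le\langle w^2\rangle\le T$. Eq. (10) then bounds their contribution by $O(\kappa T)$, which completes the proof. $\square$
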